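# One Random Box Suffices for the Decision Tree Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Li showed that a support vector machine (SVM) with a shifted Laplacian kernel outputs an infinite ensemble of decision trees when the kernel parameter is small enough. Their argument sums over trees of every depth, and later derivations of the kernel use random partitions of the input space. We give a proof that needs neither. It draws one box with independent faces, and reads the kernel off the probability that the box contains two given points. That probability is a product of $2D$ exponentials, where $D$ is the input dimension. The proof covers every positive kernel parameter, gives the ensemble weights explicitly, and uses only $2D$ decision stumps in each hypothesis.

**Keywords:** ensemble learning, support vector machine, decision tree, Laplacian kernel

## 1. Introduction

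A kernel can represent infinitely many base hypotheses at once. Lin and Li (2008) used this fact to turn SVM into an ensemble learning algorithm. For decision stumps and perceptrons, they found the kernels by direct integration. Their theory culminates in the harder case of decision trees (their Theorem 18), which is the theorem that we prove here.

The original argument builds the trees one level at a time. It needs a product rule for logical combinations, a recurrence over the levels, and a rearranged power series whose coefficients must stay positive. Random partitions give shorter routes to the kernel (Rahimi and Recht, 2007; Balog et al., 2016). The shortest that we know follows from McCartan and Huang (2026), who average over the depth, the cuts, and the leaf values of a random tree.

In this paper, we replace these constructions with a single random box. Its faces are independent and have exponential tails. The probability that it contains two points therefore factors over the faces, and the product is a multiple of the Laplacian kernel. The theorem follows in a few lines, without any series and without any lemma from earlier work. The restriction on the kernel parameter also disappears.

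Section 2 states the theorem and reviews the known approaches. The entire proof is in Subsection 3.1. Section 4 compares it with the earlier arguments, and Section 5 concludes.

## 2. Support Vector Machine and Tree Ensembles

We begin with the setting of Lin and Li (2008), and then turn to related work.

### 2.1 Infinite Ensembles from the Support Vector Machine

Let $\mathcal X\subseteq(L_1,R_1)\times\cdots\times(L_D,R_D)$, where the intervals are bounded. Consider examples $(x_i,y_i)\in\mathcal X\times\{-1,+1\}$ for $i=1,\dots,N$. For a kernel $\mathcal K$ and a parameter $C>0$, SVM solves

$$
(P)\qquad \min_{\lambda\in[0,C]^N}\ \frac12\sum_{i,j=1}^N\lambda_i\lambda_jy_iy_j\mathcal K(x_i,x_j)-\sum_{i=1}^N\lambda_i
\qquad\text{s.t.}\quad\sum_{i=1}^Ny_i\lambda_i=0 .
$$

It outputs

$$
g(x)=\operatorname{sign}\big(f(x)+b\big),\qquad f(x)=\sum_{i=1}^Ny_i\lambda_i\mathcal K(x_i,x). \tag{1}
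$$

The intercept $b$ minimizes $\sum_i\max\big(0,1-y_i(f(x_i)+b)\big)$, so it depends on the kernel only through $f$.

**Definition 1** *Let $\mathcal H=\{h_\omega\}$ be indexed measurably by a space with measure $\mu$, and let $r$ be a positive function on that space. Provided that the integrals exist, the kernel*

$$
\mathcal K_{\mathcal H,r}(x,x')=\int r^2(\omega)\,h_\omega(x)\,h_\omega(x')\,d\mu(\omega)
$$

*is said to embody $\mathcal H$. An ensemble classifier over $\mathcal H$ has the form $\operatorname{sign}\int h_\omega(x)\,d\nu(\omega)$ for a finite nonnegative measure $\nu$.*

An ensemble over a subset of $\mathcal H$ is also one over $\mathcal H$. Algorithm 1 of Lin and Li runs SVM with a kernel that embodies $\mathcal H$. It requires $\mathcal H$ to contain the constant hypothesis $c\equiv1$ and to be *negation complete*, meaning closed under $h\mapsto-h$.

### 2.2 Stump Regions and the Decision Tree Kernel

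A decision stump is a function $s_{q,d,\alpha}(x)=q\cdot\operatorname{sign}((x)_d-\alpha)$ with $q\in\{-1,+1\}$ and $\alpha\in[L_d,R_d]$, where $\operatorname{sign}(0)=0$. Let $\mathcal S$ be the set of stumps. Since a minimum of signs is a logical AND, the *stump regions* are generated by

$$
\mathcal T_1=\mathcal S,\qquad
\mathcal T_{\ell+1}=\{\pm\min(h,s): h\in\mathcal T_\ell,\ s\in\mathcal S\},\qquad
\mathcal T=\bigcup_{\ell\ge1}\mathcal T_\ell. \tag{2}
$$

Lin and Li construct $\mathcal T$ by this recursion, and also describe it as the set of all decision trees. The latter set is larger in general, since (2) does not produce the XOR of two coordinates. We work with the smaller set, so our result holds under both readings.

With $\Delta=\frac12\sum_d(R_d-L_d)$, the *decision tree kernel* is

$$
\mathcal K_{\mathcal T}(x,x')=\exp\big(\gamma\,(2\Delta-\|x-x'\|_1)\big)-1 .
$$

**Theorem 2** *(Lin and Li, 2008, Theorem 18) If $0<\gamma<1/\Delta$, then running their Algorithm 1 with $\mathcal K_{\mathcal T}$ yields an ensemble classifier over $\mathcal T$.*

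### 2.3 Connecting the Kernel to Random Partitions

Breiman (2000) related purely random trees to an approximately Laplacian kernel. The exact kernel $\exp(-\gamma\|x-x'\|_1)$ is the probability that $x$ and $x'$ share a cell of a suitable random grid (Rahimi and Recht, 2007) or of a Mondrian partition (Balog et al., 2016). Lin and Li themselves remarked, in their footnote 5, that a series over XORs of stumps handles every $\gamma>0$.

The closest result is that of McCartan and Huang (2026, Propositions 3.1 and 3.2, Corollary 3.1). It is also an instance of the covariance formula for mosaic random fields (Schwab et al., 2017, Corollary 1). For comparison, we restate it with signs in place of Gaussian leaf values.

Draw a depth $\ell$ from the Poisson distribution with mean $u=2\gamma\Delta$, conditioned on $\ell\ge1$. Draw $\ell$ independent cuts uniformly from the disjoint union of the intervals $[L_d,R_d]$. Finally, give each of the $2^\ell$ leaves an independent uniform sign. The signs of different leaves are uncorrelated, and each cut separates $x$ from $x'$ with probability $\|x-x'\|_1/(2\Delta)$. Hence the resulting tree $t$ satisfies

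$$
\mathbb E[t(x)t(x')]=\frac1{e^u-1}\sum_{\ell\ge1}\frac{u^\ell}{\ell!}\left(1-\frac{\|x-x'\|_1}{2\Delta}\right)^{\ell}=\frac{\mathcal K_{\mathcal T}(x,x')}{e^u-1}. \tag{3}
$$

The cells of all these partitions are boxes, so an expansion of the Laplacian kernel in box indicators is implicit in the works above. The identity behind our construction, $e^{-|s-t|}=e^{\min(s,t)}e^{-\max(s,t)}$, is classical as well. It explains why the Brownian sheet along a hyperbola is an Ornstein–Uhlenbeck process (Walsh, 1986). Our contribution is to use this identity to draw the box directly, which removes the partition from the proof of Theorem 2.

## 3. Box Kernel

We now define the random box and prove Theorem 2 for every $\gamma>0$.

### 3.1 Formulation and Proof

**Definition 3** *Let $E_1,E_1',\dots,E_D,E_D'$ be independent exponential random variables with rate $\gamma$, and set*

$$
\alpha_d=\max(L_d,\ R_d-E_d),\qquad \beta_d=\min(R_d,\ L_d+E_d').
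$$

*The random box, which may be empty, is $B=\{x:\alpha_d<(x)_d<\beta_d\text{ for all }d\}$. Its hypothesis is*

$$
h_{\alpha,\beta}=\min\big(s_{+1,1,\alpha_1},\ s_{-1,1,\beta_1},\ \dots,\ s_{+1,D,\alpha_D},\ s_{-1,D,\beta_D}\big).
$$

*Let $\mathcal B$ be the set of all $q\cdot h_{\alpha,\beta}$, and let $\mu$ be the law of $(q,\alpha,\beta)$, where $q$ is an independent uniform sign.*

By (2), $\mathcal B\subseteq\mathcal T_{2D}$. The set $\mathcal B$ is negation complete, and choosing $\alpha_d=L_d$ and $\beta_d=R_d$ for all $d$ gives $c$. Thus $\mathcal B$ meets the requirements of Algorithm 1.

**Theorem 4** *Let $\gamma>0$, $p=e^{-2\gamma\Delta}$, and $r=1/(2p)$.*

1. *For all $x,x'\in\mathcal X$, $\ \mathcal K_{\mathcal B,r}(x,x')=\mathcal K_{\mathcal T}(x,x')+(r-1)^2$.*
2. *For every training set and every $C>0$, SVM has the same solutions with $\mathcal K_{\mathcal T}$ as with $\mathcal K_{\mathcal B,r}$. Its output is an ensemble classifier over $\mathcal B$, and hence over $\mathcal T$.*

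**Proof** The box contains both $x$ and $x'$ exactly when, for each $d$, the threshold $\alpha_d$ is below both $d$-th coordinates and $\beta_d$ is above both. By independence,

$$
\Pr[x,x'\in B]=\prod_{d=1}^D e^{-\gamma\left(R_d-\min((x)_d,(x')_d)\right)}\,e^{-\gamma\left(\max((x)_d,(x')_d)-L_d\right)}=p\,e^{-\gamma\|x-x'\|_1}. \tag{4}
$$

The right side equals $p^2(\mathcal K_{\mathcal T}(x,x')+1)$. Taking $x'=x$ gives $\Pr[x\in B]=p$ for every $x$.

Write $h=h_{\alpha,\beta}$. For fixed $x$, ties with a threshold have probability zero, so $h(x)=2\cdot\mathbf 1[x\in B]-1$ almost surely. Therefore

$$
\mathbb E[h(x)h(x')]=4p^2\big(\mathcal K_{\mathcal T}(x,x')+1\big)-4p+1=4p^2\,\mathcal K_{\mathcal T}(x,x')+(1-2p)^2 .
$$

Since $q^2=1$, multiplying by $r^2$ proves the first part.

Because $\sum_iy_i\lambda_i=0$, adding a constant to the kernel changes neither the objective of $(P)$ nor the function $f$ in (1). The two kernels thus give the same solutions $(\lambda,f,b)$. Using $\mathcal K_{\mathcal B,r}$ in (1), we get $f(x)=\mathbb E[v\,h(x)]$ with the bounded weight $v=r^2\sum_iy_i\lambda_ih(x_i)$. With the notation $z^\pm=\max(\pm z,0)$,

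$$
f(x)+b=\mathbb E\big[v^+\,h(x)+v^-\,(-h)(x)\big]+b^+c(x)+b^-(-c)(x).
$$

The right side combines members of $\mathcal B$ with nonnegative weights of finite total mass. ■

### 3.2 Properties

The ensemble is infinite whenever $f$ is not identically zero. In that case $v\ne0$ with positive probability. The only atom in the law of $(\alpha,\beta)$ is the full box, where $v=r^2\sum_iy_i\lambda_i=0$. The weight is therefore spread over uncountably many boxes.

The same proof applies to the Laplacian kernel itself. By (4),

$$
\frac1{4p}\,\mathbb E[h(x)h(x')]=e^{-\gamma\|x-x'\|_1}+\frac1{4p}-1 .
$$

Thus, for every $\gamma>0$, SVM with the Laplacian kernel is Algorithm 1 on $\mathcal B$ with $r=1/(2\sqrt p)$.

## 4. Discussion on the Proofs

The proof is now complete. This section compares it with the alternatives and explains the constant in Theorem 4.

### 4.1 Comparison of the Arguments

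Every approach ends by absorbing signs and the intercept into the ensemble. Table 1 lists what each one needs before that step.

| source | object averaged | steps that produce the kernel |
|---|---|---|
| Lin and Li, Theorem 18 | stump regions of all levels | stump integral, product rule for AND, recurrence, rearranged series, positivity check |
| Lin and Li, footnote 5 | XORs of all levels | stump integral, product rule, series |
| Rahimi and Recht | random grid | average over shifts, then over grid widths |
| Balog et al. | Mondrian partition | recursive process and its projectivity |
| McCartan and Huang | trees of all depths | average over leaf values, then cuts, then a series over depths |
| Theorem 4 | one box | product of $2D$ tail probabilities |

Table 1: Routes to the decision tree kernel and the Laplacian kernel

In each earlier construction the number of cuts is unbounded, and the exponential arises from a series, a mixture, or a stochastic process. Equation (4) involves only $2D$ independent numbers, and the exponential is their tail probability.

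Boxes also belong to the class (2) as they stand. The trees in (3) generally do not, so proving Theorem 2 for that class from (3) takes a further decomposition. On the other hand, (3) embeds every decision tree and needs no additive constant, whereas our ensemble gives weight only to boxes and their negations.

### 4.2 The Additive Constant

The constant $(r-1)^2$ has no effect on SVM. Lin and Li likewise discard constants when they use the simplified stump kernel or the Laplacian kernel in Algorithm 1. For the class (2), some constant is in fact unavoidable, even within the range of Theorem 2.

Call an embedding *tie-free* if, for each $x\in\mathcal X$, almost every hypothesis is built from stumps that are nonzero at $x$. Both our embedding and those of Lin and Li are tie-free.

**Theorem 5** *For all sufficiently large $D$, there are a domain $\mathcal X$ and a parameter $0<\gamma<1/\Delta$ such that no tie-free embedding of hypotheses from (2) has kernel exactly $\mathcal K_{\mathcal T}$.*

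The proof is in Appendix A. The original argument appears to give such an embedding, but it loses a factor of two. The product rule of Lin and Li (their Theorem 16) requires the constant at each level to be the total mass $\int r^2\,d\mu$, which equals the diagonal value of the kernel. Their Definition 17 sets the level-two constant to $4\Delta^2$, while the level-two kernel has diagonal value $8\Delta^2$. Theorem 4 shows that their conclusion about the classifier is nonetheless correct.

## 5. Conclusion

Up to scale and shift, the decision tree kernel is the probability that one random box contains both of its arguments. This observation proves the theorem of Lin and Li with a finite product and the equality constraint of SVM. It also shows that the kernel parameter needs no upper bound, and that trees of depth $2D$ are enough.

## Appendix A. Proof of Theorem 5

Let $D\ge3$, $\mathcal X=\{-1,+1\}^D$, and $R_d=-L_d=1+1/D$. Then $\Delta=D+1$, and we take $\gamma=1/(D+2)$.

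Draw $x$ uniformly from $\mathcal X$. Obtain $x'$ by independently keeping each coordinate with probability $\rho$ and flipping it otherwise. For any function $\mathcal K$ on $\mathcal X^2$, the mean $\mathbb E\,\mathcal K(x,x')$ is a polynomial $a_0+a_1\rho+a_2\rho^2+\cdots$. Define the linear functional

$$
\Lambda(\mathcal K)=2a_0+2a_1+a_2 .
$$

We first show that $\Lambda\big(h(x)h(x')\big)\ge1$ for every $h\in\mathcal T$ built without ties. Each stump of such an $h$ is a constant or $\pm(x)_d$ on the cube. By induction on the level, $h$ is constant on some facet. Indeed, $\pm\min(h',s)$ is constant where $s=-1$, and equals $\pm h'$ if $s\equiv1$. The restriction of $h$ to the opposite facet is again a stump region.

Put $h_0=h$. For $k=1,2,3$, let $\sigma_k$ be the value of $h_{k-1}$ on a facet where it is constant, and let $h_k$ be its restriction to the opposite facet. On the corresponding smaller cubes, write $m_k=\sigma_k\,\mathbb E\,h_k$ and $S_k(\rho)=\mathbb E[h_k(x)h_k(x')]$. Conditioning on the facets that contain the two points gives

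$$
S_{k-1}(\rho)=\frac\rho2+\frac\rho2\,S_k(\rho)+(1-\rho)\,m_k .
$$

The first three coefficients of $S_0$ are therefore

$$
a_0=m_1,\qquad a_1=\tfrac12-m_1+\tfrac12m_2,\qquad a_2=\tfrac14-\tfrac12m_2+\tfrac14m_3 .
$$

Moreover, $\mathbb E\,h_2=\frac12(\sigma_3+\mathbb E\,h_3)$, so $|m_2|=\frac12(1+m_3)$. It follows that

$$
\Lambda\big(h(x)h(x')\big)=1+\tfrac12m_2+\tfrac14(1+m_3)=1+\tfrac12\big(m_2+|m_2|\big)\ge1 .
$$

Integrating against $r^2\,d\mu$, we see that the kernel $\mathcal K$ of any tie-free embedding satisfies

$$
\Lambda(\mathcal K)\ge\int r^2\,d\mu=\mathcal K(x,x). \tag{5}
$$

For the decision tree kernel, independence of the coordinates gives

$$
\mathbb E\,\mathcal K_{\mathcal T}(x,x')=e^{2\gamma}\big(1+(e^{2\gamma}-1)\rho\big)^D-1 .
$$

As $D\to\infty$, the coefficients $(a_0,a_1,a_2)$ tend to $(0,2,2)$, so $\Lambda(\mathcal K_{\mathcal T})\to6$. However, $\mathcal K_{\mathcal T}(x,x)\to e^2-1>6$. Hence $\mathcal K_{\mathcal T}$ violates (5) for all large $D$. ■
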